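# Restricted Sampling Bounds for Number Theoretic RIP Matrices and the Exponent in Bohr's Sine Sum Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iwen's number theoretic RIP matrices can be applied to the Fourier coefficients of a function by sampling it on a few small grids. We determine the cost when only the $N$ entries of a discrete signal are available. For a matrix with $m$ rows, a linear method whose $\ell_2$ error is at most $\delta$ times the $\ell_1$ norm of the spectrum must read order $m\delta^{-2}\log^2N$ entries, and this many suffice. This holds when $\delta$ is small, $N\ge(m/\delta)^8$, and no modulus divides $N$. A single value well off the grid costs $\delta^{-2}\log^{3-o(1)}N$ entries, matching random sampling, provided that $1/\delta$ is large but at most polylogarithmic in $N$ and the interpolation weights have bounded total magnitude in each dyadic range of distances. The method behind this bound also shows, with no side condition, that every sum of $n$ sines with distinct positive integer frequencies has maximum at least $n^{2/3-o(1)}$. The exponent in Bourgain's example is therefore optimal.**

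***Index Terms*—Discrete Fourier transforms, Restricted isometry property, Interpolation, Lower bounds, Trigonometric sums**

## I. Introduction

The matrices of [1] sum Fourier coefficients over residue classes modulo small primes. They have the Restricted Isometry Property (RIP), and aliasing allows their measurements to be computed from one function value per row. When the input is an array of length $N$, these values usually lie between its entries and must be interpolated. This is the restricted sampling problem of [1, Section IV-A].

Lemma 2 of [1] asserts that Lagrange interpolation from $2\kappa$ entries per point gives an error decaying like $8^{-\kappa}$. That estimate is incorrect, because its proof uses $1/N$ for a grid spacing of $2\pi/N$. For example, a symmetric stencil applied to $(-1)^n$ returns zero midway between two entries, where the interpolant has modulus one. The results of [1] that sample the function directly are unaffected. Later discrete algorithms [2], [3] filter the signal first, and so compute different measurements. It remains to ask how few entries can produce the original measurements. This is the approximate form of the column sparsity requirement in [4].

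We answer this question up to a constant factor, in the range stated in the abstract. A linear method with accuracy $\delta$ needs order $\delta^{-2}\log^2N$ entries per row (Theorem 1). Hence no change of stencil can restore exponential convergence.

Theorem 1 benefits from averaging the error over many points. At a single point, the standard arguments leave a gap between $\log^2N$ and $\log^3N$. The same gap occurs for the approximate rank of the triangular matrix (see [5], [6]), while mean square approximation is much easier [7]. We show that the exponent is $3$ for rules with bounded weight in each dyadic range, when $1/\delta$ is at most polylogarithmic (Theorem 3). We do not close the gap for unrestricted weights.

This gap is a form of a problem of Bohr. Let
$$M(n)=\min_{0<t_1<\cdots<t_n}\ \max_x\Big|\sum_{i=1}^n\sin(t_ix)\Big|,$$
where the $t_i$ are integers. Parseval's identity gives $M(n)\ge\sqrt{n/2}$. Bourgain proved $M(n)=O(n^{2/3})$ by randomly sampling the sawtooth series [8] (see also [9]). The best earlier lower bound that we know of is Konyagin's, of order $\sqrt{n\log n/\log\log n}$ [10]. We prove that
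$$M(n)=n^{2/3+o(1)}.$$

Section II fixes notation, and Section III treats the RIP matrices by elementary arguments. Section IV contains the main new tool, a construction of test sequences. Section V applies it to interpolation and to sine sums, and Section VI lists what remains open.

## II. Preliminaries

Write $e(x)=e^{2\pi\mathrm ix}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $\delta_0$ is a sufficiently small absolute constant. A signal is an $N$-periodic array $\mathbf A(n)=f(n)$, where
$$f(\xi)=\sum_{\omega=0}^{N-1}\widehat{\mathbf A}(\omega)\,e(\xi\omega/N),\qquad \xi\in\mathbb R.$$
Any other band of $N$ consecutive frequencies leads to the same problems, up to unimodular factors and a permutation of rows.

Let $N>k\ge2$, and let $p_1<\cdots<p_K$ be the first $K$ primes that are at least $k$. The matrix $\mathcal M$ of [1] has a row for each $j\le K$ and each residue $h$ modulo $p_j$. Its entry in column $\omega$ is $K^{-1/2}$ if $\omega\equiv h \pmod{p_j}$, and zero otherwise. Thus there are $m=\sum_jp_j$ rows. We assume $K\ge\lfloor\log_kN\rfloor$, which holds for the RIP parameters in [1].

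Define $S(\delta)$ to be the least number of nonzero columns in a matrix $W$ such that
$$\|\mathcal M\widehat{\mathbf A}-W\mathbf A\|_2\le\delta\|\widehat{\mathbf A}\|_1\quad\text{for all }\mathbf A. \tag{1}$$

A *rule* at $\xi$ estimates $f(\xi)$ by $\sum_uw(u)\mathbf A(\lfloor\xi\rfloor+u)$, where $-N/2<u\le N/2$. Its *size* is the number of nonzero weights. With $\{\xi\}$ the fractional part of $\xi$, its error function is
$$E(\omega)=e(\{\xi\}\omega/N)-\sum_uw(u)e(u\omega/N),\qquad 0\le\omega<N.$$
The estimate is always within $\delta\|\widehat{\mathbf A}\|_1$ of $f(\xi)$ exactly when $\max_\omega|E(\omega)|\le\delta$. We then say that the rule has *accuracy* $\delta$. We call $\xi$ *off-grid* if $1/4\le\{\xi\}\le3/4$. A rule is *$\Lambda$-stable* if
$$\sum_{2^j\le|u|<2^{j+1}}|w(u)|\le\Lambda\quad\text{for all }j\ge0.$$

The exact weights are $D(u)=\frac1N\sum_\omega e((\{\xi\}-u)\omega/N)$. Summing the geometric series gives $|D(u)|\le C/(1+|u|)$, so the exact rule is $C$-stable. For off-grid $\xi$ and $u\neq0$ it also gives
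$$D(u)=\frac\alpha u+O\Big(\frac1{u^2}+\frac1N\Big),\qquad \alpha=\frac{1-e(\xi)}{2\pi\mathrm i},\quad|\alpha|\ge\frac15. \tag{2}$$

For a finitely supported sequence $z$, put $\check z(x)=\sum_uz(u)e(ux)$. If $z$ is supported in $(-N/2,N/2]$, then
$$\sum_uz(u)\big(D(u)-w(u)\big)=\frac1N\sum_\omega E(\omega)\check z(-\omega/N). \tag{3}$$
For an integer $R<N/2$, let $z_R(u)=\operatorname{sgn}u$ when $|u|\le R$, and let $z_R(u)=0$ otherwise. Put $\lambda_R(\omega)=|\check z_R(-\omega/N)|/N$. Another geometric sum gives
$$\sum_\omega\lambda_R(\omega)\le C\ln N. \tag{4}$$

## III. Restricted Sampling for the RIP Matrices

We begin with two estimates for rules. The first uses the random sampling idea of [8].

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be real, and let $\mu_1,\dots,\mu_m>0$ have sum $1$ and maximum $\mu^*$. For every integer $r\ge1$ there are rules of size at most $r$ at these points whose error functions satisfy*
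$$\max_\omega\sum_i\mu_i|E_i(\omega)|^2\le\frac{C\ln^2N}r\,(1+\mu^*\ln N).$$
*If $m=1$, $r\ge C\ln^3N$, and $N$ is large, the rule can also be taken $C$-stable.*

*Proof:*

Independently for each point, draw $r$ offsets with probabilities $|D(u)|/\|D\|_1$. Each draw of $u$ adds $\|D\|_1D(u)/(r|D(u)|)$ to $w(u)$. Then $E_i(\omega)$ is an average of $r$ independent centered variables bounded by $2\|D\|_1\le C\ln N$.

By Hoeffding's inequality, $Z_i=r|E_i(\omega)|^2/(C\ln^2N)$ satisfies $\mathbb E\exp Z_i\le2$ for a suitable $C$. Independence and Jensen's inequality give
$$\mathbb E\exp\Big(\sum_i\frac{\mu_i}{\mu^*}Z_i\Big)\le2^{1/\mu^*}.$$
By Markov's inequality and a union bound, with probability at least $1/2$ we have $\sum_i\mu_iZ_i\le\ln2+\mu^*\ln(2N)$ for all $\omega$.

The total magnitude of the weights in a dyadic range has mean at most $C$. It exceeds its mean by $1$ with probability at most $\exp(-2r/\|D\|_1^2)$, which is at most $1/N$ when $r\ge C\ln^3N$. A union bound over the ranges proves the last claim. □

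**Lemma 2.** *Let $N$ be large, let $\xi$ be off-grid, and put $R=\lfloor N^{2/3}\rfloor$. If a rule at $\xi$ has $s\le N^{1/3}$ nonzero weights with $|u|\le R$, then*
$$\frac{\ln N}8\le\sum_\omega\lambda_R(\omega)|E(\omega)|+\Big(\frac sN\sum_\omega|E(\omega)|^2\Big)^{1/2}. \tag{5}$$

*Proof:*

Let $T$ be the set of these $s$ offsets. Then
$$\sum_{u\notin T}z_R(u)D(u)=\sum_uz_R(u)(D-w)(u)-\sum_{u\in T}z_R(u)(D-w)(u).$$
By (2), the left side has modulus at least $\frac25\ln(R/N^{1/3})-C\ge\frac18\ln N$. Bound the first sum on the right by (3), and the second by Cauchy–Schwarz and Parseval. □

**Theorem 1.** *Suppose that $0<\delta\le\delta_0$, that $N\ge(m/\delta)^8$, and that no $p_j$ divides $N$. Then*
$$c\,\frac{m\ln^2N}{\delta^2}\le S(\delta)\le C\,\frac{m\ln^2N}{\delta^2}.$$

*Proof:*

Apply the unitary DFT of size $p_j$ to the $j$th block of rows in (1). This changes neither the error nor the set of nonzero columns of $W$. The measurements become $(Kp_j)^{-1/2}f(aN/p_j)$ for $0\le a<p_j$. Hence (1) asks for rules at the $m$ points $\xi=aN/p_j$ with
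$$\max_\omega\sum_\xi\mu_\xi|E_\xi(\omega)|^2\le\delta^2,\qquad\mu_\xi=\frac1{Kp_j}. \tag{6}$$
Since $Kp_1\ge k\lfloor\log_kN\rfloor\ge\ln N$, Lemma 1 gives the upper bound.

For the lower bound, let $\Xi$ consist of the off-grid points $aN/p_j$ with $j\ge K/2$. Chebyshev's estimates give $p_j\ge cp_K$ for these $j$. As $a$ varies, $aN$ runs over all residues modulo $p_j$, so at least a third of the points for each prime are off-grid. Thus $|\Xi|\ge cm$, and $\mu_\xi\ge c/m$ on $\Xi$. By (6), the average of $|E_\xi(\omega)|^2$ over $\Xi$ is at most $C\delta^2$ for every $\omega$.

Take $R=\lfloor N^{2/3}\rfloor$. By (4) and Markov's inequality, at least half of the points in $\Xi$ satisfy
$$\sum_\omega\lambda_R(\omega)|E_\xi(\omega)|\le C\delta\ln N,\qquad\frac1N\sum_\omega|E_\xi(\omega)|^2\le C\delta^2.$$
For such a point, let $s$ count the nonzero weights with $|u|\le R$. If $s\le N^{1/3}$, then (5) gives $s\ge c\delta^{-2}\ln^2N$, because $\delta_0$ is small. Otherwise the same bound follows from $\delta^{-2}\le N^{1/4}$.

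The points of $\Xi$ are at least $N/m^2\ge N^{3/4}$ apart modulo $N$. The entries just counted for different points are therefore distinct, and we may add the bounds. □

## IV. Test Sequences for the Sign

The proof of Lemma 2 spends $L^1$ norm $\sqrt s$ to reproduce $\operatorname{sgn}t$ on $s$ frequencies. We now save a factor of almost $\sqrt q$, at the price of errors on roughly $q$ dyadic ranges.

The saving comes from a random sum $X$ of about $q$ frequencies, much as powers are used in Alon's rank bound [11]. The difficulty is to recover the sign of $t$ from the pair $(X,X+t)$ by a kernel of small norm. Since $X$ has low entropy, its distribution looks like a single atom at most scales. Adding $t$ then causes a sharp drop in likelihood near scale $|t|$. A martingale argument shows that only boundedly many large changes occur in total, and the first of them can be located cheaply.

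### A. Locating the Leading Coordinate

For $F:\mathbb R^J\to\mathbb C$, let $\|F\|_{\mathcal W}$ be the total variation of the complex measure $\nu$ with $F(v)=\int e^{\mathrm i\langle\theta,v\rangle}d\nu(\theta)$, when such a measure exists. This norm is submultiplicative and dominates $\sup|F|$. Characteristic functions of probability measures have norm $1$.

**Lemma 3.** *For $\beta>1$ and $\eta>0$ there is $C_1=C_1(\beta,\eta)$ with the following property. Given $J\ge2$ and signs $\sigma_0,\dots,\sigma_{J-1}$, there is $F$ with $\|F\|_{\mathcal W}\le(C_1\ln J)^{C_1}$ such that $|F(v)-\sigma_{i^*}|\le\eta$ whenever*
$$\sum_i\min(1,v_i^2)\le\beta,\qquad v_{i^*}\ge2,\qquad|v_i|\le1\ \text{ for all }i>i^*. \tag{7}$$

*Proof:*

Let $\mathcal V$ be the set defined by the first condition in (7). Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. For $\zeta\in[-1,1]^J$, put
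$$L_\zeta(v)=\sum_i\zeta_i\psi(v_i).$$
On $\mathcal V$ we have $\sum_i\psi(v_i)\le\beta$, so $|L_\zeta|\le\beta$.

*Step 1: approximating $L_\zeta$.* The function $\phi(y)=(1+|y|)e^{-|y|}$ is the characteristic function of the density $\frac2\pi(1+\theta^2)^{-2}$. It satisfies $0\le1-\phi(y)\le\min(1,y^2)$. Since $1-\psi$ is smooth, even and compactly supported, its Fourier transform is real and decays rapidly. Hence there is $c_0\in(0,1]$ such that $\phi-a(1-\psi)$ is the transform of a nonnegative density whenever $-c_0\le a\le c_0$.

Let $0<\tau\le1/(2\beta)$. The function
$$1-\tau(1-\phi)+\tau a\psi=(1-\tau+\tau a)+\tau\big(\phi-a(1-\psi)\big)$$
is the transform of a nonnegative measure, and it equals $1$ at the origin. Therefore
$$G_\zeta(v)=\prod_i\big[1-\tau(1-\phi(v_i))+\tau c_0\zeta_i\psi(v_i)\big]$$
has norm $1$.

On $\mathcal V$, this product has the form $\prod_i(1+\tau y_i)$ with $\sum_i|y_i|\le2\beta$. It differs from $1+\tau\sum_iy_i$ by at most $4\beta^2\tau^2$. So $L'_\zeta=(G_\zeta-G_{-\zeta})/(2c_0\tau)$ satisfies
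$$\|L'_\zeta\|_{\mathcal W}\le\frac1{c_0\tau},\qquad|L'_\zeta-L_\zeta|\le\frac{4\beta^2\tau}{c_0}\ \text{ on }\mathcal V. \tag{8}$$

*Step 2: a polynomial that selects $i^*$.* Put $Q_i=\sum_{i'>i}\psi(v_{i'})$. Choose an integer $d$ with $\beta(1-1/\beta)^d\le\eta/2$, and define
$$F_0(v)=\sum_i\sigma_i\psi(v_i)(1-Q_i/\beta)^d.$$
Under (7), the terms with $i>i^*$ vanish and the term $i=i^*$ equals $\sigma_{i^*}$. For $i<i^*$ we have $1\le Q_i\le\beta$. Thus $|F_0(v)-\sigma_{i^*}|\le\eta/2$.

*Step 3: expressing $F_0$ through the $L_\zeta$.* We use the classical dyadic decomposition of the triangular matrix (compare [12]). Let $b=\lceil\log_2J\rceil$. Choose $l$ uniformly from $\{0,\dots,b-1\}$, and independently attach a uniform random sign to each value of $\lfloor i/2^{l+1}\rfloor$. If the $l$th binary digit of $i$ is $0$, let $x_i$ be this sign and let $y_i=0$. Otherwise let $y_i$ be this sign and let $x_i=0$.

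Looking at the highest digit in which two indices differ shows that $b\,\mathbb E[x_iy_{i'}]=\mathbf 1[i'>i]$. Hence $Q_i=b\,\mathbb E[x_iL_y]$. Taking independent copies of $(x,y)$ gives
$$\sum_i\sigma_i\psi(v_i)Q_i^r=b^r\,\mathbb E\big[L_{\sigma x^{(1)}\cdots x^{(r)}}\,L_{y^{(1)}}\cdots L_{y^{(r)}}\big],$$
where vectors are multiplied entrywise.

It follows that $F_0$ is a linear combination of products of at most $d+1$ functions $L_\zeta$, with coefficients of total magnitude at most $(1+b)^d$. Define $F$ by replacing every $L_\zeta$ with $L'_\zeta$. Take $\tau=c'(1+b)^{-d}$, where $c'=c'(\beta,\eta)$ is small. By (8), on $\mathcal V$ we have
$$|F-F_0|\le(1+b)^d(d+1)(\beta+1)^d\,\frac{4\beta^2\tau}{c_0}\le\frac\eta2.$$
Finally, $\|F\|_{\mathcal W}\le(1+b)^d(c_0\tau)^{-d-1}$, which has the required form. □

### B. The Construction

**Theorem 2.** *Fix $\varepsilon,\eta\in(0,1)$, and let $s$ be sufficiently large in terms of them. Let $T$ be a nonempty set of at most $s$ nonzero integers, and put $T_j=\{t\in T:2^j\le|t|<2^{j+1}\}$. Let $1\le q\le s/2$, and let $\Gamma$ be the set of sums of at most $qs^\varepsilon$ elements of $T$, with repetition allowed. Then there are a sequence $z$ supported in $\Gamma-\Gamma$ and numbers $b_j\ge0$ such that:*

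*(a) $|z(t)-\operatorname{sgn}t|\le\eta+b_j$ for $t\in T_j$, and $\sum_jb_j\le qs^\varepsilon$.*

*(b) $|z(u)|\le s^\varepsilon$ for all $u$.*

*(c) $\int_0^1|\check z(x)|\,dx\le s^\varepsilon\sqrt{s/q}$. The same bound holds for $\frac1N\sum_\omega|\check z(\omega/N)|$ if the elements of $\Gamma$ are distinct modulo $N$.*

*Proof:*

Set
$$\rho=q/s,\qquad h=\lceil\log_2s\rceil,\qquad\ell=\frac\varepsilon6\ln s,\qquad\kappa=e^{-3\ell}=s^{-\varepsilon/2}.$$
We may assume $\ell\ge2$.

*Step 1: the random sum.* Let $X=\sum_{t\in T}n_t\,t$, where the $n_t$ are independent and $\Pr[n_t=a]=(1-\rho)\rho^a$ for $a=0,1,2,\dots$. Let $P$ be the law of $X$. It is positive on $\Gamma$. Since the geometric law is memoryless,
$$P(\gamma+t)\ge\Pr[X=\gamma+t,\ n_t\ge1]=\rho P(\gamma)\qquad(t\in T). \tag{9}$$
Each $n_t$ has mean at most $2\rho$ and entropy at most $2\rho(1+\ln(1/\rho))$. Hence
$$\mathbb E\sum_tn_t\le2q,\qquad\mathbb E\ln\frac1{P(X)}\le2q(1+\ln s). \tag{10}$$

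Let $B_j$ be the set of integers within distance $2^j$ of $X$, where $j$ may be negative. For $j\ge0$, put
$$\pi_j=\Pr\big[P(B_{j+h})>(1+\kappa)P(B_{j-h})\big].$$
The numbers $P(B_j)$ are nondecreasing and lie in $[P(X),1]$. Telescoping gives
$$\sum_{j\ge0}\ln\frac{P(B_{j+h})}{P(B_{j-h})}\le2h\ln\frac1{P(X)}.$$
Using (10) and $\ln(1+\kappa)\ge\kappa/2$, we obtain
$$\sum_j\pi_j\le8hq(1+\ln s)\,s^{\varepsilon/2}. \tag{11}$$

*Step 2: defining $z$.* Let $\mathcal J$ be the union of the sets $\{j+1,\dots,j+h\}$ over all $j$ with $T_j\ne\emptyset$. Then $|\mathcal J|\le sh$. Put $n=\max\mathcal J$.

Choose $U$ uniformly from $\{0,\dots,2^n-1\}$, independently of $X$, and put $U_i=U\bmod2^i$. For $0\le i\le n$, define nested intervals containing $\gamma$ by
$$I_i(\gamma)=\gamma-U_i+\{0,\dots,2^i-1\}.$$
Note that $I_i(\gamma+t)=I_i(\gamma)+t$. Let $\sigma_i=1$ if $I_{i-1}(\gamma)$ is the right half of $I_i(\gamma)$, and let $\sigma_i=-1$ otherwise. These signs depend only on $U$. When $P(\gamma)>0$, define
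$$Y_U(\gamma)=\Big(\frac1\ell\ln\frac{P(I_i(\gamma))}{P(I_{i-1}(\gamma))}\Big)_{i\in\mathcal J}.$$

Apply Lemma 3 to the signs $(\sigma_i)_{i\in\mathcal J}$, with $\beta=72/\varepsilon$ and tolerance $\eta/2$. This gives functions $F_U$ with $\|F_U\|_{\mathcal W}\le V:=(C_1\ln(sh))^{C_1}$. For $\gamma,\gamma'\in\Gamma$, put
$$Z(\gamma,\gamma')=\min\Big(P(\gamma),\frac{P(\gamma')}\rho\Big)\ \mathbb E_UF_U\big(Y_U(\gamma')-Y_U(\gamma)\big).$$
Set $Z=0$ elsewhere, and define $z(u)=\sum_\gamma Z(\gamma,\gamma+u)$. This sequence is supported in $\Gamma-\Gamma$. Also $|z(u)|\le V\le s^\varepsilon$, which proves (b).

*Step 3: proving (c).* Let $A_y=\{\gamma\in\Gamma:P(\gamma)>y\}$. Then
$$\min\Big(P(\gamma),\frac{P(\gamma')}\rho\Big)=\int_0^\infty\mathbf 1_{A_y}(\gamma)\,\mathbf 1_{A_{\rho y}}(\gamma')\,dy.$$
Substitute this and the Fourier representation of $F_U$ into $\check z(x)=\sum_{\gamma,\gamma'}Z(\gamma,\gamma')e((\gamma'-\gamma)x)$. For fixed $y$, $U$ and $\theta$, the integrand factors as
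$$\overline{\sum_{\gamma\in A_y}e^{\mathrm i\langle\theta,Y_U(\gamma)\rangle}e(\gamma x)}\ \cdot\sum_{\gamma'\in A_{\rho y}}e^{\mathrm i\langle\theta,Y_U(\gamma')\rangle}e(\gamma'x).$$
By Cauchy–Schwarz and Parseval, its mean modulus is at most $\sqrt{|A_y||A_{\rho y}|}$ for either average in (c). Since $\int_0^\infty|A_y|\,dy\le1$, the mean of $|\check z|$ is at most
$$V\int_0^\infty\sqrt{|A_y||A_{\rho y}|}\,dy\le V\rho^{-1/2}.$$
This proves (c).

*Step 4: few coordinates change greatly.* Fix $t\in T_j$. By (9), the minimum in the definition of $Z(\gamma,\gamma+t)$ equals $P(\gamma)$. Thus
$$z(t)=\mathbb E\big[\mathbf 1[X,X+t\in\Gamma]\,F_U(v)\big],\qquad v=Y_U(X+t)-Y_U(X). \tag{12}$$
By (10) and Markov's inequality, the indicator vanishes with probability at most $3s^{-\varepsilon}$.

Write $I_i=I_i(X)$, and put
$$r_i=\frac{P(I_i+t)}{P(I_i)},\qquad\Delta_i=\ln\frac{r_i}{r_{i-1}}.$$
Then $r_i\ge\rho$ by (9), and $v_i=\Delta_i/\ell$.

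The interval $I_i$ equals a given interval $I$ of $2^i$ integers with probability $2^{-i}P(I)$. Each integer lies in the symmetric difference of $I$ and $I+t$ for at most $2|t|$ such intervals. Therefore
$$\mathbb E|r_i-1|\le2^{-i}\sum_I|P(I+t)-P(I)|\le2^{1-i}|t|.$$
By Markov's inequality and a sum over $i$, except with probability $16/s$,
$$1/2\le r_i\le2\qquad(j+h\le i\le n). \tag{13}$$

Given $I_n$, the law of $X$ is $P$ conditioned on $I_n$. So, given $I_n,\dots,I_i$, each half $I'$ of $I_i$ becomes $I_{i-1}$ with probability $P(I')/P(I_i)$. It follows that $\mathbb E[r_{i-1}/r_i\mid I_n,\dots,I_i]\le1$. As in standard likelihood ratio arguments, the product
$$\prod_{i=1}^n\frac{1+r_{i-1}/r_i}2=\sqrt{\frac{r_0}{r_n}}\ \prod_{i=1}^n\cosh\frac{\Delta_i}2$$
then has mean at most $1$. Except with probability $1/s$, it is at most $s$. Together with $r_0\ge1/s$ and (13), this gives $\sum_i\ln\cosh(\Delta_i/2)\le2\ln s$.

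Now $\min(1,y^2)\le3\ln\cosh y$, and $\ln\cosh$ is convex and vanishes at zero. Since $\ell\ge2$,
$$\sum_{i\in\mathcal J}\min(1,v_i^2)\le\frac6\ell\sum_i\ln\cosh\frac{\Delta_i}2\le\frac{72}\varepsilon=\beta. \tag{14}$$

*Step 5: the leading change has the sign of $t$.* We impose three further conditions.

1. $P(B_{j+h})\le(1+\kappa)P(B_{j-h})$. This fails with probability $\pi_j$.
2. $X\in I_{j+h}+t$. This fails with probability $|t|/2^{j+h}\le2/s$.
3. $B_{j-h}$ lies in one cell of the partition $\{I_j+2^ja\}_{a\in\mathbb Z}$, and in one cell of its translate by $t$. The position of $X$ in its cell is uniform in both cases, so this fails with probability at most $4/s$.

Let $i^*$ be the least $i$ with $X\in I_i+t$. That interval also contains $X+t$, so $2^{i^*}>|t|$. With condition 2, this gives $j<i^*\le j+h$, so $i^*\in\mathcal J$. The point $X+t$ lies in the half $I_{i^*-1}+t$, while $X$ lies in the other half. Hence
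$$\sigma_{i^*}=\operatorname{sgn}t.$$

For $i\ge j$, the intervals $I_i$ and $I_i+t$ are unions of cells of the respective partitions. So for $i^*\le i\le j+h$, both contain $B_{j-h}$ and lie in $B_{j+h}$. Condition 1 gives $1/2\le r_i\le2$ for these $i$. Combining this with (13), we have $|v_i|\le(\ln4)/\ell\le1$ for all $i>i^*$.

At the next level, $I_{i^*-1}$ still contains $B_{j-h}$, but $I_{i^*-1}+t$ lies in $B_{j+h}\setminus B_{j-h}$. Thus $r_{i^*-1}\le\kappa$, and $v_{i^*}\ge3-(\ln2)/\ell\ge2$.

Together with (14), this verifies (7). So $|F_U(v)-\operatorname{sgn}t|\le\eta/2$ outside the exceptional events. From (12),
$$|z(t)-\operatorname{sgn}t|\le\frac\eta2+(V+1)\Big(\pi_j+3s^{-\varepsilon}+\frac{23}s\Big).$$
Put $b_j=(V+1)\pi_j$. Since $V$ is polylogarithmic in $s$, this estimate and (11) prove (a) for large $s$. □

## V. Interpolation at One Point and Sine Sums

We first return to the interpolation problem.

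**Theorem 3.** *Let $\xi$ be off-grid, and suppose $N^{-1/8}\le\delta\le\delta_0$.*

*(a) Some $C$-stable rule at $\xi$ has accuracy $\delta$ and size at most $C\delta^{-2}\ln^3N$.*

*(b) Every rule at $\xi$ with accuracy $\delta$ has size at least $c\delta^{-2}\ln^2N$.*

*(c) Fix $\Lambda,B\ge1$ and $\varepsilon\in(0,1)$, and let $N$ be sufficiently large in terms of them. If $\delta\ge(\ln N)^{-B}$, then every $\Lambda$-stable rule at $\xi$ with accuracy $\delta$ has size greater than $\delta^{-2}(\ln N)^{3-\varepsilon}$.*

*Proof:*

Part (a) is Lemma 1 with $m=1$. Part (b) follows from Lemma 2 and (4), as in the proof of Theorem 1.

For (c), put $L=\ln N$, and suppose that such a rule has size at most $s=\lfloor\delta^{-2}L^{3-\varepsilon}\rfloor$. Let $R=\lfloor N/L^2\rfloor$, and let $T$ be the set of offsets $0<|u|\le R$ with $w(u)\ne0$. Apply (3) to $z_R$. By (2) and (4),
$$\Big|\sum_{u\in T}\operatorname{sgn}(u)w(u)\Big|\ge\frac25\ln R-C-C\delta L\ge\frac L4. \tag{15}$$
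In particular, $T$ is nonempty. Apply Theorem 2 with $\eta=1/(10\Lambda)$, with $q=\lceil L^{1-\varepsilon/2}\rceil$, and with
$$\varepsilon'=\frac{\varepsilon}{10(3+2B)}$$
in place of $\varepsilon$. Then $s^{\varepsilon'}\le L^{\varepsilon/10}$ and $qs^{\varepsilon'}\le L$. Hence $\Gamma\subset(-N/4,N/4)$, so (3) and the discrete bound in Theorem 2(c) both apply to the resulting sequence $z$.

The support of $z$ has at most $(s+1)^{2qs^{\varepsilon'}}$ elements. Since $|D(u)|\le C/(1+|u|)$, the sum of $|D|$ over this support is at most $Cqs^{\varepsilon'}\ln s$. Thus (3) gives
$$\Big|\sum_uz(u)w(u)\Big|\le Cqs^{2\varepsilon'}\ln s+\delta s^{\varepsilon'}\sqrt{s/q}=o(L). \tag{16}$$
Indeed, the two terms are $O(L^{1-3\varepsilon/10}\ln L)$ and $O(L^{1-3\varepsilon/20})$.

We compare the sums in (15) and (16). The weights outside $T$ have total magnitude $O(\Lambda\ln L)$, because $|w(0)|\le|D(0)|+\delta\le2$ and only $O(\ln L)$ dyadic ranges extend beyond $R$. On $T$ we use Theorem 2(a) and stability. The two sums therefore differ by at most
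$$\eta\Lambda\log_2N+\Lambda qs^{\varepsilon'}+O(\Lambda s^{\varepsilon'}\ln L)\le0.15L+o(L).$$
For large $N$ this contradicts (15) and (16). □

For sine sums with nonnegative coefficients, the required bound on each dyadic range holds automatically.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all integers $0<t_1<\cdots<t_n$ and all $a_1,\dots,a_n\ge0$,*
$$\max_x\Big|\sum_{i=1}^na_i\sin(t_ix)\Big|\ge c_\varepsilon\,n^{-1/3-\varepsilon}\sum_{i=1}^na_i.$$

*Proof:*

Put $g(x)=\sum_ia_i\sin(2\pi t_ix)$ and $G=\max|g|$. Let $\Phi_R$ be the Fejér kernel with coefficients $(1-|u|/R)_+$. It is nonnegative and has integral $1$. Therefore
$$\sum_ia_i\Big(1-\frac{|t_i-R|}R\Big)_+=\int_0^12g(x)\sin(2\pi Rx)\Phi_R(x)\,dx\le2G.$$
Taking $R=2^{j+1}$ gives
$$\sum_{2^j\le t_i<2^{j+1}}a_i\le4G\qquad(j\ge0). \tag{17}$$

Apply Theorem 2 to $T=\{\pm t_1,\dots,\pm t_n\}$ with $\eta=1/2$ and $q=s^{1/3}$. Here $s$ is the larger of $2n$ and a sufficiently large constant depending on $\varepsilon$. Consider
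$$\Sigma=\sum_ia_i\big(z(t_i)-z(-t_i)\big)=2\mathrm i\int_0^1g(x)\check z(-x)\,dx.$$
Theorem 2(c) gives $|\Sigma|\le2Gs^{1/3+\varepsilon}$. Theorem 2(a) and (17) give
$$\operatorname{Re}\Sigma\ge\sum_ia_i-8G\sum_jb_j\ge\sum_ia_i-8Gs^{1/3+\varepsilon}.$$
Hence $\sum_ia_i\le10Gs^{1/3+\varepsilon}$, as required. □

Taking every $a_i=1$ and using Bourgain's bound $M(n)=O(n^{2/3})$ from [8], we obtain the following.

**Corollary 1.** *$M(n)=n^{2/3+o(1)}$ as $n\to\infty$.*

## VI. Conclusion

Under the hypotheses of Theorem 1, restricting the samples to the given array multiplies the sampling cost of the matrices in [1] by a factor of order $\delta^{-2}\log^2N$, for linear methods. At a single off-grid point, stable rules need $\delta^{-2}\log^{3-o(1)}N$ entries when $1/\delta$ is at most polylogarithmic. Random sampling of the exact weights is optimal in the first case and nearly optimal in the second.

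Stability enters the proof of Theorem 3(c) to prevent a rule from concentrating its weight on the few ranges where the test sequence is inaccurate. We do not know whether it can be removed. Without it, Theorem 3 places the exponent between $2$ and $3$. Our proof also relies on translation invariance, so it does not settle the approximate rank of the triangular matrix. Finally, it remains open whether $M(n)\ge cn^{2/3}$.
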